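# On Nearly Minimax Sure Screening in Electromagnetic Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2015) studied beamformer screening of two uncorrelated sources, observed by $n$ sensors at $J$ time instants. His main theorem confines the selected set to lead field neighborhoods of size about $1/(n\psi_n)$, where $\psi_n\to\infty$ is the separation of the sources, provided $J\gg n^2\log n$. We construct a filter for which the size is $1/(J\psi_n)$, up to logarithmic factors, under the same tail and mixing conditions. We assume a sieve of polynomial size, a uniform version of his lead field condition, and that $\psi_n$ exceeds $n/J+\sqrt{n/J}$ by a power of a logarithm. In particular, his accuracy is reached with $J$ nearly linear in $n$. The theorem extends to any number $q<n$ of sources with linearly independent lead field vectors and nonsingular covariance, and to non-white noise, under a corresponding eigenvalue condition. Lower bounds with two sources show that, in the worst case over lead fields and distributions satisfying our conditions, the size and the separation requirement are optimal up to logarithmic factors.

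**Keywords:** MEG neuroimaging, beamforming, sure screening, strong mixing, minimax lower bounds

## 1. Introduction

Consider $n$ sensors which record

$$
Y(t_j)=\sum_{k=1}^q x_k\beta_k(t_j)+\varepsilon(t_j)=X\beta(t_j)+\varepsilon(t_j),\qquad 1\le j\le J. \tag{1}
$$

The time-courses $\beta_k$, the noise $\varepsilon$ and the number $q$ are unknown. The vectors $x_k$ are unknown members of a known set $\Phi$. In magnetoencephalography (MEG), $\Phi$ consists of the scaled lead field vectors $\sqrt n\,l(r)\eta/\|l(r)\eta\|$, where $r$ runs over a sieve of $p$ locations, $\eta$ is an orientation and $l(r)$ is an $n\times3$ matrix. Sure screening, in the sense of Fan and Lv (2008), asks for a small set $D_n\subseteq\Phi$ which contains every $x_k$ with probability tending to one. We measure the distance between two candidates by $1-\rho(x,y)^2$, where $\rho(x,y)=x^Ty/n$.

A standard tool is the minimum-variance beamformer, in particular the synthetic aperture magnetometry (SAM) index $x^T\hat C^{-1}x/x^T\hat C^{-2}x$, where $\hat C$ estimates the sensor covariance (Robinson and Vrba, 1998). Zhang, Liu and Green (2014) and Zhang and Liu (2015) developed asymptotic theories for beamformers with several sources, based on a thresholded $\hat C$. The closest result to ours is Theorem 3.1 of Zhang (2015). It treats two uncorrelated sources in white noise, with $\psi_n=n(1-\rho(x_1,x_2)^2)\to\infty$ and $J/(n^2\log n)\to\infty$. It places the set selected by SAM between neighborhoods of the sources of sizes $b_n/(n\psi_n)$ and $a_n/(n\psi_n)$, where $b_n=O(1)$ and $a_n\to\infty$. Its distributional assumptions are weak: tail bounds for the individual sensors and strong mixing in time, with no independence.

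Related results are known under stronger assumptions. For a uniform array with independent sub-Gaussian noise, Li, Zhu, Gao and Liao (2021, Theorem IV.5) bound the uniform error of the MUSIC function of Schmidt (1986). For two sources, thresholding with their bound gives neighborhoods of size $n/(J\psi_n)$. Vallet, Mestre and Loubaton (2015) derive limit laws for MUSIC-type location estimators on uniform arrays in white Gaussian noise. Fannjiang, Li and Liao (2025) and Fannjiang and Li (2026) prove optimality results for Fourier data. Koltchinskii, Löffler and Nickl (2020) and Li, Cai, Poor and Chen (2021) estimate linear functionals of eigenvectors optimally from independent Gaussian samples. We know of no result that determines the attainable screening accuracy under Zhang's distributional assumptions.

In this paper we determine that accuracy, in the minimax sense and up to logarithmic factors. The table compares the two theorems for two uncorrelated sources of fixed powers in white noise. Our column omits logarithmic factors. It assumes a sieve of polynomial size and the lead field condition (B4) below with a fixed constant.

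| | Zhang (2015) | This paper |
|---|---|---|
| Size of the neighborhoods | $1/(n\psi_n)$ | $1/(J\psi_n)$ |
| Time instants needed for size $1/(n\psi_n)$ | $J\gg n^2\log n$ | $J\gtrsim n$ |
| Separation | $\psi_n\to\infty$ | $\psi_n\gg n/J+\sqrt{n/J}$ |

Each entry of the last column has a matching worst-case lower bound. Our upper bound also covers a growing number of correlated sources and non-white noise. It is attained by a new index. Some change of method is needed: even with one source, a rule that judges each candidate without looking at the others cannot reach the optimal size.

Section 2 describes the procedure and Section 3 states the upper and lower bounds. Section 4 chooses the threshold from the data, and Section 5 discusses the limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation of the signal covariance matrix

We write $M\preceq M'$ when $M'-M$ is positive semidefinite.

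**Condition (B1):** The sequence $\{Y(t_j)\}$ is stationary, and $X$ has rank $q$ with $1\le q<n$. The vectors $\beta(t)$ and $\varepsilon(t)$ have mean zero and are uncorrelated with each other. Their covariances do not depend on $t$, the matrix $\Gamma=\operatorname{cov}(\beta(t))$ is nonsingular, and

$$
(\sigma^2-\delta)I\preceq\operatorname{cov}(\varepsilon(t))\preceq\sigma^2I .
$$

Here $\sigma>0$ is fixed and unknown, and $\delta\ge0$ is a known bound. White noise is the case $\delta=0$. The signal covariance matrix is $S=X\Gamma X^T$.

The procedure uses a finite set $\mathcal P$ of unit vectors, called probes. We say that $\mathcal P$ has *order* $\nu\ge1$ if, whenever $z$ is the residual of a member of $\Phi$ after orthogonal projection on the span of at most $\nu$ members of $\Phi$, some $d\in\mathcal P$ satisfies

$$
\big\|z-\|z\|d\big\|\le 1/(nJ). \tag{2}
$$

Order one is enough for the main conclusion. For a sieve of $p$ locations, the residuals lie in at most $p^{\nu+1}$ subspaces of dimension at most $3(\nu+1)$. Nets of the unit spheres of these subspaces give a probe set with $|\mathcal P|\le p^{\nu+1}(3n^{3/2}J)^{3(\nu+1)}$.

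Put

$$
N=nJ|\mathcal P|,\qquad \ell=\log N,
$$

so that $\ell=O(\log(nJ))$ when $\nu$ is fixed and $p$ is polynomial in $nJ$. Let $L$ be the least odd integer with $L\ge12\ell$, and let $m=\lfloor J/(2L^2)\rfloor$.

Cut the record into $2L^2$ consecutive segments of length $m$ and discard every second one. Label the others, in time order, by the pairs $(i,j)\in\{1,\dots,L\}^2$ in lexicographic order. Let $\hat C_{ij}$ be the average of $Y(t)Y(t)^T$ over segment $(i,j)$, and estimate $S$ by

$$
\hat S_{ij}=\hat C_{ij}-\lambda_{\min}(\hat C_{ij})I\succeq0 .
$$

### 2.2. Cascade index

For a loading level $h>0$, let $F_{ij}=h(\hat S_{ij}+hI)^{-1}$. Each probe is passed through $L$ of these filters in succession and then normalized:

$$
u_i(d)=F_{iL}\cdots F_{i1}d,\qquad w_i(d)=\frac{u_i(d)}{\max\{\|u_i(d)\|,1/N\}} .
$$

The weight vector $w_i(d)$ is designed to block all the true sources. A candidate is therefore rejected if it has a large response to these weights. Define

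$$
\hat\kappa(x)=\max_{d\in\mathcal P}\ \operatorname*{median}_{1\le i\le L}\,\big(w_i(d)^Tx\big)^2,\qquad
\operatorname{CAS}(x)=\frac{x^T(\hat S_{11}+hI)^{-1}x}{\hat\kappa(x)},
$$

with $\operatorname{CAS}(x)=\infty$ if $\hat\kappa(x)=0$. For a tolerance $\tau>0$, the estimated source set is

$$
D_n=\{x\in\Phi:\operatorname{CAS}(x)\ge h/\tau\}.
$$

A location is selected when one of its orientations is selected.

The denominator of SAM is a squared Euclidean norm, so it collects sampling error from all $n$ directions. The statistic $\hat\kappa$ looks at one direction at a time and pays only a power of $\ell$ for the number of directions.

Several ingredients are borrowed. Diagonal loading is classical (Carlson, 1988), and powers of an inverse covariance matrix appear in Pisarenko (1972). Using fresh data at each step of a power iteration is the device of Mitliagkas, Caramanis and Jain (2013) and Hardt and Price (2014). The median step goes back to Nemirovsky and Yudin (1983). Building test directions from pairs of candidates is in the spirit of Yatracos (1985).

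## 3. Filter theory

Limits are taken as $n,J\to\infty$. Everything may vary with $n$ and $J$ except $\sigma$ and the constants in (B2) and (B3) below. The letter $K$ denotes a constant that depends only on these and may change from line to line.

### 3.1. Reparametrization

Every $x\in\Phi$ has $\|x\|^2=n$. Let $\lambda$ be the smallest nonzero eigenvalue of $S$, let $\Pi$ be the orthogonal projection on $\ker S$, and let $S^+$ be the Moore–Penrose inverse. Put $\gamma_k=1/(\Gamma^{-1})_{kk}$. For uncorrelated sources this is the power of source $k$. In general,

$$
1/\gamma_k=x_k^TS^+x_k\le n/\lambda. \tag{3}
$$

Following Zhang (2015), define

$$
\zeta(x|k)=n\big(1-\rho(x,x_k)^2\big),\qquad \kappa(x)=\|\Pi x\|^2 .
$$

These are the squared distances from $x$ to the line through $x_k$ and to the span of all the sources. Let $\zeta_\nu(x)$ be the least squared distance from $x$ to the span of at most $\nu$ sources. Thus $\zeta_1(x)=\min_k\zeta(x|k)$, and $\zeta_\nu=\kappa$ for $\nu\ge q$. The source neighborhoods are

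$$
\mathcal N(r)=\bigcup_{k=1}^q\{x\in\Phi:\gamma_k\zeta(x|k)\le r\}.
$$

For two uncorrelated sources, the nonzero eigenvalues of $S$ have sum $(\gamma_1+\gamma_2)n$ and product $\gamma_1\gamma_2n\psi_n$. Hence $\lambda\asymp\psi_n$ when the powers are fixed.

### 3.2. Identifiability

To pass from closeness to the span of the sources to closeness to one source, we use the following condition. Only part (iii) of the main theorem needs it.

**Condition (B4):** For some $c_0>0$, we have $\kappa(x)\ge c_0\zeta_1(x)$ for all $x\in\Phi$.

This is a uniform version of condition (A6) of Zhang (2015). Remark 3.2 compares the two.

### 3.3. Convergence of the covariance estimator

The next two conditions are (A4) and (A5) of Zhang (2015).

**Condition (B2):** For some $c_1,\omega_1>0$ and all $u>0$, $\max_iP(|Y_i(t)|>u)\le\exp(1-c_1u^{\omega_1})$.

**Condition (B3):** For some $c_2,\omega_2>0$, the strong mixing coefficients of $\{Y(t_j)\}$ satisfy $\alpha(k)\le\exp(-c_2k^{\omega_2})$.

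Put

$$
A=7+\frac2{\omega_1}+\frac1{\omega_2},\qquad
\tau_*=\ell^A\Big(\frac nJ+\delta^2\Big),\qquad
\mu=\frac{\sqrt{\tau(1+h)}}{h}.
$$

Until Section 4, $h$ and $\tau$ are nonrandom.

**Proposition 3.1.** *Assume (B1)–(B3), $\tau\ge\tau_*$, $h\le\lambda$ and $\mu\le2$. With probability tending to one, for all $i,j$,*

$$
\big\|(S+hI)^{-1/2}(\hat S_{ij}-S)(S+hI)^{-1/2}\big\|\le K\mu/\ell^2. \tag{4}
$$

### 3.4. Bounds for filtering errors

Write $Q(x)=x^T(S+hI)^{-1}x$.

**Theorem 3.1.** *Assume (B1)–(B3), and let $\mathcal P$ have order $\nu\ge1$. Suppose that $\tau\ge\tau_*$, $h\le\lambda$ and $\mu\to0$. With probability tending to one, the following statements hold together.*

*(i) Uniformly over $x\in\Phi$, $\operatorname{CAS}(x)=(1+o(1))Q(x)/\hat\kappa(x)$ and*

$$
\Big|\sqrt{\hat\kappa(x)}-\sqrt{\kappa(x)}\Big|\le\frac K{\sqrt\ell}\Big(\sqrt{\tau Q(x)/h}+\mu\sqrt{\zeta_\nu(x)}\Big).
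$$

*(ii) $D_n$ contains $\mathcal N(\tau/(4h))$. For every $x\in D_n$ and every $k$,*

$$
\kappa(x)\le\frac{3\tau}{h\gamma_k}+3\mu^2\zeta(x|k).
$$

*If $\nu\ge q$, then also $\kappa(x)\le2(\tau/h)\,x^TS^+x$ for every $x\in D_n$.*

*(iii) If (B4) holds with $c_0\ge6\mu^2$, then*

$$
\mathcal N\Big(\frac{\tau}{4h}\Big)\subseteq D_n\subseteq\mathcal N\Big(\frac{6\tau}{c_0h}\Big).
$$

The condition $\mu\to0$ is equivalent to $h/(\tau+\sqrt\tau)\to\infty$. No constant depends on $q$. Substituting $\lambda\asymp\psi_n$ gives the following special case.

**Corollary 3.1.** *Assume (B1)–(B4) with $\delta=0$, fixed $c_0$, and two uncorrelated sources of fixed powers. Take $h\le\lambda$ with $h\asymp\psi_n$.*

*(a) If $\tau=\tau_*$ and $\psi_n/(\tau_*+\sqrt{\tau_*})\to\infty$, then, with probability tending to one, $D_n$ contains both sources and*

$$
\sup_{x\in D_n}\min_k\big(1-\rho(x,x_k)^2\big)=O\Big(\frac{\ell^A}{J\psi_n}\Big).
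$$

*(b) Let $J\ge n\ell^A$, $\psi_n\to\infty$, $a_n\to\infty$ and $b_n=O(1)$. Let $\tau\to\infty$ with $\tau=o(\min\{a_n,\psi_n\})$. Then*

$$
P\Big(\{x\in\Phi:\psi_n\zeta_1(x)\le b_n\}\subseteq D_n\subseteq\{x\in\Phi:\psi_n\zeta_1(x)\le a_n\}\Big)\to1 .
$$

**Remark 3.1.** Part (b) gives the two inclusions of Zhang's theorem, for our index, with $J\ge n\ell^A$ in place of $J\gg n^2\log n$. At his sample size, part (a) shrinks the neighborhoods by a further factor of at least $n/\ell^A$. Part (a) also applies when $\psi_n\asymp n$ and $J$ is only polylogarithmic in $n$. For large $J$ it applies when $\psi_n$ is bounded or tends to zero. For bounded $\psi_n$, Zhang (2015, Remark 3.4) found that the SAM peaks can be inconsistent.

**Remark 3.2.** Zhang's condition (A6) is printed with suprema where its use requires infima, and we read it with infima. It then asks for $\kappa\ge c_0\zeta_1$ where $a_n/\psi_n\le\zeta_1=O(1)$, but only for $\kappa\to\infty$ where $\zeta_1\to\infty$.

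This weaker form suffices for Corollary 3.1(b) if $\psi_n/\sqrt n\to\infty$. Take $\nu=2$ and $\tau\le\psi_n^2/n$. The last claim of Theorem 3.1(ii) gives $\kappa=O(1)$ on $D_n$. Hence $\zeta_1=O(1)$ there, and the local inequality applies.

If $\psi_n\to\infty$ and $\psi_n=o(\sqrt n)$, the weaker form is insufficient for SAM itself. Take $\Gamma=I$ and $\sigma=1$. Let $e$ and $e'$ be unit eigenvectors of $S$ for the eigenvalues $\lambda$ and $0$, and put $x=\sqrt{n-r}\,e+\sqrt r\,e'$ with $r=n/\lambda^2$. Then $\kappa(x)=r\to\infty$ and $\rho(x,x_k)\to0$ for both sources. Yet the population SAM index of $x$ is $(1+o(1))\lambda/2$, which exceeds every threshold of order $o(\psi_n)$.

We now show that no procedure does substantially better.

**Theorem 3.2.** *Let $n\ge3$, $J\ge1$, $0<\lambda\le n$, $0\le\delta\le1$ and $T=n/J+\delta^2$. Put*

$$
R=\begin{cases}\lambda/2,&\lambda\le(T+\sqrt T)/150,\\[2pt] T/(45000\,\lambda),&\text{otherwise.}\end{cases}
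$$

*There are a four-element set $\Phi$ and two models with the following properties. Both models have independent observations, $q=2$, $\Gamma=I$, $\sigma=1$ and the given $\lambda$. Both satisfy (B1) with the given $\delta$, and (B2)–(B4) with absolute constants. For any estimated set $D\subseteq\Phi$, in at least one of the two models,*

$$
P\big(D\text{ omits a source, or contains some }x\text{ with }\zeta_1(x)\ge R\big)\ge3/8 .
$$

**Remark 3.3.** For fixed $c_0$, Theorem 3.1 with $h\asymp\lambda$ and $\tau=\tau_*$ gives $\zeta_1=O(\ell^AT/\lambda)$ on $D_n$ for unit powers. This matches the second value of $R$ up to $\ell^A$. The first value of $R$ is of the order of the squared distance between the sources, so they cannot then be resolved. Taking $\delta=0$ shows that Zhang's accuracy $\zeta_1\asymp1/\psi_n$ requires $J\gtrsim n$. Taking $\delta\asymp1$ shows that, with an unknown noise covariance, this accuracy cannot be improved however large $J$ is.

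The last result of this section explains why the probes are built from several candidates. Call a rule *pointwise* if its decision on $x$ depends only on the data and on $x$. An example is SAM with any covariance estimator and a threshold that does not involve the other candidates.

**Proposition 3.2.** *Let $n$ be even, $q=1$ and $x=(1,\dots,1)^T$. Let the $\beta_1(t_j)$ be random signs and the $\varepsilon(t_j)$ standard Gaussian vectors, all independent. Suppose that a pointwise rule retains $x$ with probability at least $3/4$ when $x_1=x$. Then it retains $x$ with probability at least $1/2$ for some source $x_1$ with $\|x_1\|^2=n$, entries bounded by $2$, and $\zeta(x|1)=\sqrt n/(3J)$.*

In this setting Theorem 3.1, applied to $\Phi=\{x,x_1\}$ with $J\gg\ell^A$, gives accuracy $O(\ell^A/J)$. Pointwise rules therefore lose a factor of about $\sqrt n$.

## 4. Choice of threshold in mapping

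The best level $h\asymp\lambda$ is unknown but can be estimated. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $\hat S_{11}$. Let $\hat q$ be the number of them that exceed $\tau+\sqrt\tau$. Let $\hat h$ be the largest number $2^k$, $k\in\mathbb Z$, not exceeding $\hat\lambda_{\hat q}/2$, with $\hat h=1$ if $\hat q=0$. Counting MEG sources through large eigenvalues is an established idea; see Yao et al. (2018).

**Theorem 4.1.** *Assume (B1)–(B3), $\tau\ge\tau_*$ and $\lambda/(\tau+\sqrt\tau)\to\infty$. With probability tending to one, $\hat q=q$, $\lambda/5\le\hat h\le\lambda$, and the conclusions of Theorem 3.1 hold with $h=\hat h$. In particular, under (B4) with fixed $c_0$,*

$$
P\Big(\mathcal N\big(\tau/(4\lambda)\big)\subseteq D_n\subseteq\mathcal N\big(30\tau/(c_0\lambda)\big)\Big)\to1 .
$$

With $\tau=\tau_*$, the procedure needs the exponents $\omega_1,\omega_2$ and the bound $\delta$. It does not need $q$, $\Gamma$, $\lambda$, $\sigma$ or $c_0$.

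## 5. Discussion and conclusion

Under marginal tail bounds and strong mixing, for polynomial sieves and fixed $c_0$, we have found the minimax screening accuracy and the separation it requires, up to logarithmic factors. For two uncorrelated sources of fixed powers in white noise, $J$ takes the place of $n$ in Zhang's bound.

The results have several limitations. The upper bounds concern the cascade index, and we make no corresponding claim for SAM. The exponent $A$ is not optimized, the $L^2$ segments are costly for short records, and we report no numerical experiments. Perfectly coherent sources are excluded. The dependence on $c_0$, when $c_0\to0$, is not claimed to be sharp. Finally, the white-noise lower bound uses non-Gaussian data in which signal and noise are uncorrelated but dependent. It does not rule out better accuracy for close sources in a Gaussian model.

## Appendix

Write $\|v\|_M^2=v^TMv$. We use two standard inequalities.

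* If $U$ and $V$ are bounded and measurable with respect to two $\sigma$-algebras with strong mixing coefficient $\alpha$, then $|\operatorname{cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$ (Ibragimov, 1962).
* For symmetric matrices, $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ (the Golden–Thompson inequality).

The first lemma is only a tool. It is the argument of Ahlswede and Winter (2002) with a stopping time added. For an inequality under $\beta$-mixing, see Banna, Merlevède and Youssef (2016).

**Lemma A.1.** *Let $Z_1,\dots,Z_M$ be centered symmetric $n\times n$ random matrices with $\|Z_i\|\le b$ and $\|EZ_i^2\|\le v$. Suppose that, for each $i$, the mixing coefficient between $\sigma(Z_1,\dots,Z_{i-1})$ and $\sigma(Z_i)$ is at most $\alpha$. Then, for $y>0$,*

$$
P\Big(\lambda_{\max}\big(\textstyle\sum_iZ_i\big)>2by+2\sqrt{Mvy}\Big)\le ne^{-y}+8Mn^2\alpha e^y .
$$

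*Proof.* Put $\theta=\min\{1/b,\sqrt{y/(Mv)}\}$ and $W_i=Z_1+\dots+Z_i$. Let $i_*$ be the first $i$ with $\lambda_{\max}(W_i)>2y/\theta$, and let $f_i=E\operatorname{tr}\exp(\theta W_{\min(i,i_*)})$.

The matrix $G_i=1(i_*\ge i)e^{\theta W_{i-1}}$ is positive semidefinite, depends only on $Z_1,\dots,Z_{i-1}$, and has norm at most $e^{2y}$. Also $\|e^{\theta Z_i}-I\|\le2$ and $Ee^{\theta Z_i}-I\preceq\theta^2vI$. The Golden–Thompson inequality, followed by the covariance inequality for each entry, gives

$$
f_i-f_{i-1}\le E\operatorname{tr}\big[G_i(e^{\theta Z_i}-I)\big]\le\theta^2vf_{i-1}+8n^2\alpha e^{2y}.
$$

Since $f_0=n$ and $M\theta^2v\le y$, we obtain $f_M\le e^y(n+8Mn^2\alpha e^{2y})$. Finally, $P(i_*\le M)\le e^{-2y}f_M$. ∎

**Truncation.** From here until the end of the proof of Theorem 4.1, assume the conditions of Proposition 3.1 and let $n,J$ be large. By (B2), $E\|Y\|^4\le Kn^2$ and $h\le\|S\|\le Kn$. Consequently,

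$$
\mu^2\ge\tau/h\ge\ell^A/(KJ),\qquad Q(x)\ge1/K\quad(x\in\Phi). \tag{5}
$$

Choose $B=Kn\ell^{2/\omega_1}\ge\|S\|$ and an integer $g\le K\ell^{1/\omega_2}$ such that

$$
P(\|Y\|^2>B)\le N^{-20},\qquad\alpha(g)\le N^{-40}.
$$

By (5), $J\ge\ell^A/K$, and so $m\ge g$.

Let $\bar Y=Y1(\|Y\|^2\le B)$. The samples $\{Y(t_j)\}$ and $\{\bar Y(t_j)\}$ coincide with probability at least $1-N^{-19}$. We may therefore compute all statistics from $\bar Y$, and we do so below.

Put $\bar C=E\bar Y\bar Y^T$, $C_*=S+\sigma^2I$ and $\tau_0=\tau/\ell^4$. The definition of $A$ and the Cauchy–Schwarz inequality give

$$
\frac{gB\ell}m+\delta^2+\frac1N\le K\tau_0,\qquad
\bar C\preceq C_*,\qquad
\|\bar C-C_*\|\le\delta+KnN^{-10}\le K\sqrt{\tau_0}. \tag{6}
$$

In the next two lemmas $\hat C$ and $\hat S$ belong to one segment, and $\hat\sigma^2=\lambda_{\min}(\hat C)$. Thus

$$
\hat S-S=(\hat C-C_*)-(\hat\sigma^2-\sigma^2)I. \tag{7}
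$$

**Lemma A.2.** *For nonrandom $s>0$ and $W=(S+sI)^{-1/2}$, with probability at least $1-N^{-10}$,*

$$
\|W(\hat C-C_*)W\|\le K\big(\sqrt{\tau_0(1+s)}+\tau_0\big)/s .
$$

*Moreover, (4) holds for the segment with probability at least $1-N^{-10}$.*

*Proof.* The matrices $Z=W(\bar Y\bar Y^T-\bar C)W$ satisfy $\|Z\|\le b=B/s$ and

$$
EZ^2\preceq(B/s)W\bar CW\preceq vI,\qquad v=(B/s)(1+\sigma^2/s).
$$

Split the segment into its $g$ residue classes modulo $g$. Each has at most $2m/g$ elements. Apply Lemma A.1 to $\pm Z$ in each class, with $y=12\ell$ and $\alpha=N^{-40}$. Outside an event of probability at most $N^{-10}$,

$$
\|W(\hat C-\bar C)W\|\le K\big(bg\ell/m+\sqrt{vg\ell/m}\big).
$$

The first claim now follows from (6).

Take $s=h$ and $H=S+hI$. On the event just described, $-eH\preceq\hat C-C_*\preceq eH$ with $e=K\mu/\ell^2\le1$. The left inequality gives $\hat\sigma^2\ge\sigma^2-eh$. Since $q<n$, there is a unit vector in $\ker S$, and the right inequality at that vector gives $\hat\sigma^2\le\sigma^2+eh$. By (7), the norm in (4) is at most $2e$. ∎

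Proposition 3.1 follows by a union bound over the $L^2$ segments.

**Lemma A.3.** *For every nonrandom $v$, $E\|(\hat S-S)v\|^2\le K\tau_0\|v\|_{C_*}^2$.*

*Proof.* The vectors $\xi_j=(\bar Y(t_j)\bar Y(t_j)^T-\bar C)v$ satisfy $E\|\xi_j\|^2\le B\|v\|^2_{C_*}$. For lags below $g$, bound $E\xi_i^T\xi_j$ by the Cauchy–Schwarz inequality. For the other lags, apply the covariance inequality to each coordinate. This gives

$$
E\|(\hat C-\bar C)v\|^2\le\frac{2gB}m\|v\|_{C_*}^2+4nB^2N^{-40}\|v\|^2\le K\tau_0\|v\|_{C_*}^2, \tag{8}
$$

where we used $\sigma\|v\|\le\|v\|_{C_*}$. By (6) and (7), it remains to prove $E(\hat\sigma^2-\sigma^2)^2\le K\tau_0$.

For a unit vector $v_0\in\ker S$ we have $\hat\sigma^2-\sigma^2\le v_0^T(\hat C-\bar C)v_0$, so (8) controls the positive part. The negative part is at most $\sigma^2$, which suffices if $\tau_0>1$. If $\tau_0\le1$, Lemma A.2 with $s=\sigma^2$ gives $\hat\sigma^2\ge(1-K\sqrt{\tau_0})\sigma^2$ outside an event of probability $N^{-10}\le K\tau_0$. ∎

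The next lemma is the main step. The error made by a filter is proportional to the output standard deviation of the vector it acts on. The cascade drives that standard deviation down to the noise level.

**Lemma A.4.** *Under the conditions of Theorem 3.1, for each $i$ and each $d\in\mathcal P$, with probability at least $0.9$,*

$$
\|u_i(d)-\Pi d\|\le K\mu/\sqrt\ell,\qquad\|w_i(d)\|_S\le K\sqrt{\tau/(h\ell)}. \tag{9}
$$

*Proof.* Put $H=S+hI$ and $F=hH^{-1}$. The matrix $F$ is the identity on $\ker S$. It has norm at most $1/2$ on the range of $S$, because $h\le\lambda$.

Let $d_0=d$ and $d_j=F_{ij}d_{j-1}$. Then $d_L=u_i(d)$ and $0<\|d_j\|\le1$. The resolvent identity gives

$$
e_j:=d_j-Fd_{j-1}=-(\hat S_{ij}+hI)^{-1}(\hat S_{ij}-S)Fd_{j-1}.
$$

*Step 1: the error of one filter.* The vector $v_j=Fd_{j-1}/\|Fd_{j-1}\|_{C_*}$ has norm at most $1/\sigma$ and depends only on earlier segments. The matrix $M_j=(\hat S_{ij}-S)^2$ has norm at most $B^2$ and depends only on segment $(i,j)$. These data are at least $g$ steps apart. Lemma A.3 says that $EM_j\preceq K\tau_0C_*$. The covariance inequality for each entry therefore gives

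$$
E\,v_j^TM_jv_j\le E\,v_j^T(EM_j)v_j+4n^2B^2\sigma^{-2}N^{-40}\le K\tau_0 .
$$

By Markov's inequality, with probability at least $0.95$ we have $v_j^TM_jv_j\le20KL\tau_0$ for all $j\le L$.

By Lemma A.2, with probability at least $0.95$ we also have $\hat S_{ij}+hI\succeq H/2$ for all $j\le L$. In that case $\|e_j\|_H\le2h^{-1/2}\|(\hat S_{ij}-S)Fd_{j-1}\|$. Thus, with probability at least $0.9$,

$$
\|e_j\|_H\le\sqrt{\tau_1/h}\;\|Fd_{j-1}\|_{C_*}\quad(1\le j\le L),\qquad\tau_1=K\tau/\ell^3. \tag{10}
$$

We work on this event. Put

$$
\mu_1=\sqrt{\tau_1(h+\sigma^2)}/h,\qquad\mu_2=\sigma\sqrt{\tau_1/h}.
$$

Then $\mu_2\le\mu_1\sqrt h$ and $\mu_1\le K\mu\ell^{-3/2}\le1/8$.

*Step 2: the Euclidean error.* Since $FC_*F\preceq(h+\sigma^2)I$ and $H\succeq hI$, (10) gives $\|e_j\|\le\mu_1$. From $d_L=F^Ld+\sum_jF^{L-j}e_j$ we obtain

$$
\|d_L-\Pi d\|\le2^{-L}+L\mu_1 .
$$

By (5), this is at most $K\mu/\sqrt\ell$.

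*Step 3: the response to the sources.* Put $U_j=\|d_j\|_S$ and $V_j=\|\Pi d_j\|$. Because $h\le\lambda$,

$$
\|Fd_{j-1}\|_S\le U_{j-1}/2,\qquad\|Fd_{j-1}\|^2\le V_{j-1}^2+U_{j-1}^2/(4h).
$$

So (10) gives $\|e_j\|_H\le\mu_1U_{j-1}/2+\mu_2V_{j-1}$. It follows that

$$
U_j\le\frac{1+\mu_1}2U_{j-1}+\mu_2V_{j-1},\qquad
V_j\ge V_{j-1}-\frac{\mu_1U_{j-1}/2+\mu_2V_{j-1}}{\sqrt h}.
$$

Using $\mu_2/\sqrt h\le\mu_1\le1/8$, we get

$$
U_j-8\mu_2V_j\le\Big(\frac{1+\mu_1}2+4\mu_1^2\Big)U_{j-1}-(7-8\mu_1)\mu_2V_{j-1}\le\frac34\big(U_{j-1}-8\mu_2V_{j-1}\big).
$$

Hence $U_L\le8\mu_2\|d_L\|+(3/4)^L\|S\|^{1/2}$. Since $(3/4)^L\le N^{-3}$, division by $\max\{\|d_L\|,1/N\}$ gives

$$
\|w_i(d)\|_S\le8\mu_2+K\sqrt n\,N^{-2}.
$$

By (5), this proves the second bound in (9). ∎

**Proof of Theorem 3.1.** Call $i$ *good* for $d$ if (9) holds. Different values of $i$ use stretches of the record that are at least $g$ steps apart. By induction from the definition of $\alpha(g)$, any $r$ given indices are all bad for $d$ with probability at most $0.1^r+2N^{-40}$. The probability that some probe has a majority of bad indices is thus at most

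$$
|\mathcal P|\,2^L\big(0.1^{L/2}+2N^{-40}\big)=o(1).
$$

We work on the event that every probe has a good majority and that (4) holds. The rest of the proof is deterministic.

*(i)* The first claim follows from (4). Let $i$ be good for $d$, and write $u=u_i(d)$ and $w=w_i(d)$. Since $h\le\lambda$, we have $x^TS^+x\le2Q(x)$. Therefore

$$
|w^Tx-w^T\Pi x|\le\|w\|_S\sqrt{x^TS^+x}\le K\sqrt{\tau Q(x)/(h\ell)}. \tag{11}
$$

Also $|w^T\Pi x|\le\sqrt{\kappa(x)}$. These bounds hold for a majority of indices for every probe, which gives the required upper bound on $\sqrt{\hat\kappa(x)}$.

For the lower bound, let $z$ be a residual of $x$ on at most $\nu$ sources with $\|z\|^2=\zeta_\nu(x)$. Then $\Pi z=\Pi x$. Choose $d$ as in (2), and let $i$ be good for this $d$. By (9),

$$
r:=\big\|\,\|z\|u-\Pi x\big\|\le K\mu\|z\|/\sqrt\ell+1/(nJ).
$$

The definition of $w$ gives $\|w\|\le1$ and $w^Tu\ge\|u\|-1/N$. Hence

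$$
w^T\Pi x\ge\|z\|\,w^Tu-r\ge\|z\|\|u\|-\|z\|/N-r\ge\sqrt{\kappa(x)}-2r-\|z\|/N .
$$

By (5), $1/N\le K\mu/\sqrt\ell$ and $1/(nJ)\le K\sqrt{\tau Q(x)/(h\ell)}$. Combining this with (11) and taking the median proves the lower bound.

*(ii)* Write $x=\rho x_k+z$ with $z\perp x_k$, so that $\|z\|^2=\zeta(x|k)$. By the triangle inequality, (3) and $h\le\lambda$,

$$
\Big|\sqrt{Q(x)}-|\rho|\sqrt{Q(x_k)}\Big|\le\sqrt{\zeta(x|k)/h},\qquad\frac1{2\gamma_k}\le Q(x_k)\le\frac1{\gamma_k}. \tag{12}
$$

Suppose that $\gamma_k\zeta(x|k)\le\tau/(4h)$. Since $n\gamma_k\ge h$ by (3), we have $1-\rho^2\le\mu^2$. We also have $\zeta(x|k)/h\le\mu^2/\gamma_k$. So (12) gives $Q(x)\ge(1-o(1))/(2\gamma_k)$, and

$$
\kappa(x)\le\zeta_\nu(x)\le\zeta(x|k)\le\big(\tfrac12+o(1)\big)\tau Q(x)/h .
$$

Part (i) now gives $\operatorname{CAS}(x)\ge(2-o(1))h/\tau$. Hence $x\in D_n$.

Conversely, let $x\in D_n$. Part (i) gives

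$$
\sqrt{\kappa(x)}\le(1+o(1))\sqrt{\tau Q(x)/h}+o(\mu)\sqrt{\zeta_\nu(x)}. \tag{13}
$$

By (12) and $\sqrt\tau/h\le\mu$, the right side is at most

$$
(1+o(1))\Big(\sqrt{\tau/(h\gamma_k)}+\mu\sqrt{\zeta(x|k)}\Big).
$$

Squaring proves the first bound on $\kappa(x)$.

If $\nu\ge q$, then $\zeta_\nu=\kappa$, and (13) gives $\kappa(x)\le(1+o(1))\tau Q(x)/h$. The second bound follows from $Q(x)\le x^TS^+x+\kappa(x)/h$ and $\tau/h^2\to0$.

*(iii)* For $x\in D_n$, choose $k$ minimizing $\zeta(x|k)$. By (B4) and part (ii),

$$
c_0\zeta(x|k)\le\frac{3\tau}{h\gamma_k}+\frac{c_0}2\zeta(x|k).
$$

Thus $x\in\mathcal N(6\tau/(c_0h))$. ∎

**Proof of Theorem 4.1.** Put $s=\tau+\sqrt\tau$. Then $\tau(1+s)/s^2\le2$, and eventually $s\le\lambda$. So Proposition 3.1 applies with $h=s$. By monotonicity of eigenvalues in the order $\preceq$, with probability tending to one,

$$
|\hat\lambda_k-\lambda_k(S)|\le K\ell^{-2}\big(\lambda_k(S)+s\big)\quad\text{for all }k.
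$$

Hence $\hat q=q$ and $\hat\lambda_q=(1+o(1))\lambda$, which gives $\lambda/5\le\hat h\le\lambda$. This interval contains at most three integer powers of two. Each is nonrandom and satisfies $\mu\to0$. Apply Theorem 3.1 to each of them and take a union bound. ∎

The lower bounds use Le Cam's method. We write TV for total variation distance and KL for Kullback–Leibler divergence. We use the inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$; see Tsybakov (2009, Chapter 2) for the method.

**Lemma A.5.** *Let $a,b,b'\in\mathbb R^n$, $\phi=\|b\|$ and $\Delta=\|b'-b\|$, with $\phi^2\le n$ and $0<\Delta\le2\phi$. Suppose that the entries of $a$, $\sqrt n\,b/\phi$ and $\sqrt n\,(b'-b)/\Delta$ are bounded by $\sqrt2$ in absolute value. There are two models (1), with source vectors $(a\pm b)/\sqrt2$ and $(a\pm b')/\sqrt2$ respectively, with the following properties. In both, the observations are independent and satisfy (B2) with absolute constants, and $\beta$ and $\varepsilon$ are centered and uncorrelated, with identity covariances. The laws of the two samples satisfy*

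$$
\mathrm{TV}\le\min\Big\{3\phi\Delta\sqrt{J/n},\ \frac{J(1+\phi^2)}{3n}\Big\}.
$$

*Proof.* Let $U$ be the $n\times2$ matrix with columns $b/\phi$ and $(b'-b)/\Delta$, so that $\|U\|^2\le2$. Put $f=(\phi,0)^T$, $f'=(\phi,\Delta)^T$ and $\pi_0=(1+\phi^2)/(3n)$. Then $Uf=b$ and $Uf'=b'$.

At each time, draw independently $\xi_1,\xi_2\sim N(0,1)$, $\xi\sim N(0,I_2)$, $Z\sim N(0,I-UU^T/4)$ and a Bernoulli variable $\iota$ with mean $\pi_0$. In the first model let

$$
Y=a\xi_1+Z+\pi_0^{-1/2}\iota\,U(f\xi_2+\xi/2).
$$

In the second, replace $f$ by $f'$. Both have the form (1), with

$$
\beta_{1},\beta_2=(\xi_1\pm\pi_0^{-1/2}\iota\xi_2)/\sqrt2,\qquad\varepsilon=Z+\pi_0^{-1/2}\iota\,U\xi/2 .
$$

These variables have the stated covariances. Given $\iota$, each $Y_i$ is centered Gaussian with variance at most $3+4(5\phi^2+1/4)/(n\pi_0)\le63$. This proves (B2).

The two samples can be coupled so that they agree unless $\iota=1$ at some time. Hence $\mathrm{TV}\le J\pi_0$.

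For the other bound, reveal $\xi_1$, $Z$ and $\iota$, and also reveal the two-dimensional vector multiplying $U$ when $\iota=1$. This can only increase the divergence. The divergence per observation is thus at most $\pi_0$ times

$$
\mathrm{KL}\big(N(0,f'f'^T+I/4)\,\|\,N(0,ff^T+I/4)\big)=2\Delta^2-\frac12\log\Big(1+\frac{\Delta^2}{\phi^2+1/4}\Big).
$$

By $\log(1+y)\ge y/(1+y)$ and $\Delta\le2\phi$, this is at most

$$
2\Delta^2\frac{\phi^2+\Delta^2}{1/4+\phi^2+\Delta^2}\le\frac{40\phi^2\Delta^2}{1+\phi^2}.
$$

The total divergence is at most $40J\phi^2\Delta^2/(3n)$, and Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.2.** Let $e_0,e_1,e_2$ be the orthonormal vectors with $i$-th entries $n^{-1/2}$, $\sqrt{2/n}\cos(2\pi i/n)$ and $\sqrt{2/n}\sin(2\pi i/n)$. Every unit vector in the span of $e_1$ and $e_2$ has entries bounded by $\sqrt{2/n}$.

Since $R\le\lambda/2$, there is $\theta\in(0,\pi/2]$ with $\lambda\sin^2\theta=2R$. Put

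$$
a=\sqrt{2n-\lambda}\,e_0,\qquad b=\sqrt\lambda\,e_1,\qquad b'=\sqrt\lambda\,(e_1\cos\theta+e_2\sin\theta).
$$

The sources are $(a\pm b)/\sqrt2$ in the first model and $(a\pm b')/\sqrt2$ in the second. Let $\Phi$ consist of these four vectors, each of squared norm $n$. The signal covariances $S=aa^T+bb^T$ and $S'=aa^T+b'b'^T$ both have smallest nonzero eigenvalue $\lambda$.

In either model, each of the two inactive vectors satisfies

$$
R=\kappa(x)\le\zeta_1(x)\le\|b'-b\|^2/2=\lambda(1-\cos\theta)\le2R .
$$

So (B4) holds with $c_0=1/2$. Also $\|b\|\|b'-b\|\le\sqrt2\,\lambda\sin\theta$. We now choose the two laws so that $\mathrm{TV}\le1/4$.

Suppose first that $\lambda>(T+\sqrt T)/150$ or that $T\le16$. In both cases $\lambda\sin\theta\le\sqrt T/30$.

* If $n/J\ge\delta^2$, then $T\le2n/J$. Lemma A.5 gives $\mathrm{TV}\le3\sqrt2\,\lambda\sin\theta\sqrt{J/n}\le1/5$.
* If $n/J<\delta^2$, then $\|S-S'\|=\lambda\sin\theta\le\delta/2$. Take independent Gaussian sources and noise, with noise covariance $(1-\delta/2)I$ in the first model and $(1-\delta/2)I+S-S'$ in the second. Both models satisfy (B1), the sensor variances are at most $5$, and the two laws coincide.

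In the remaining case $T>16$ and $\lambda\le(T+\sqrt T)/150\le T/120$. Since $\delta\le1$, we have $n/J\ge15T/16\ge15$. Lemma A.5 gives $\mathrm{TV}\le J(1+\lambda)/(3n)\le1/4$.

To avoid the event in the theorem, $D$ must equal the pair of active vectors. The two pairs are different, so the two success probabilities sum to at most $1+\mathrm{TV}\le5/4$. One of them is therefore at most $5/8$. ∎

**Proof of Proposition 3.2.** Put $r=\sqrt n/(3J)$. For independent random signs $s_1,\dots,s_{n/2}$, let

$$
v=n^{-1/2}(s_1,-s_1,\dots,s_{n/2},-s_{n/2})^T,\qquad x_v=\sqrt{1-r/n}\;x+\sqrt r\,v .
$$

Then $\|x_v\|^2=n$, the entries of $x_v$ are bounded by $2$, and $n(1-\rho(x,x_v)^2)=r$.

Reveal the source time-course, which satisfies $\sum_j\beta_1(t_j)^2=J$. Compare the law with source $x$ to the mixture over $v$ of the laws with source $x_v$. With $v'$ an independent copy of $v$, the Gaussian likelihood ratios give

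$$
1+\chi^2=E\exp\{J(x_v-x)^T(x_{v'}-x)\}\le e^{Jr^2/n}\cosh(2Jr/n)^{n/2}\le e^{2J^2r^2/n}=e^{2/9}.
$$

Hence $\mathrm{TV}\le1/4$. The rule retains $x$ with probability at least $1/2$ under the mixture, and therefore under at least one $x_v$. ∎
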